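\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\si}{\operatorname{si}}
\newcommand{\rk}{\operatorname{rk}}
\title{\bf Quasisymmetry and the Rigidity of\\ Multiplicity-Free Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that a multiplicity-free subvariety of $(\PP^1)^n$ with $3$-connected matroid is determined by its $2$-jet at one general point. The only exceptions are the quasisymmetry models of Kateri, Mohammadi and Sturmfels and their analogues for regular matroids. This leads to the classification of all multiplicity-free varieties with a regular matroid, of the $3$-connected ones with constant tangent arrangement, and of those of minimal class in codimension other than three.
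\end{abstract}

\noindent
{\bf Keywords:} square contingency tables; toric models; linear models; Cartwright--Sturmfels ideals; multigraded Hilbert scheme; matroid connectivity.

\section{Introduction}

The departure of a square probability table $(p_{ij})$ from symmetry is recorded by the numbers $x_{ij}=(p_{ij}-p_{ji})/(p_{ij}+p_{ji})$. Table~\ref{tab} lists their observed values for the $4\times4$ table on eyesight in \citet{Stu}. A quasisymmetry model predicts all six numbers from any three that form a spanning tree of $K_4$. The classical model of \citet{Cau}, which is toric, and the Pearsonian model of \citet{KP}, which is linear, use the rule
\[
x_{13}=\frac{x_{12}+x_{23}}{1+s\,x_{12}x_{23}}
\]
with $s=1$ and $s=0$ respectively. \citet{KMS} joined the two by a flat family ${\rm QS}_t$, defined on any graph, in which $s=(1-t)^2/(1+t)^2$. Is this one deformation among many? For $3\times3$ tables it is, since a general multi-affine equation in three unknowns gives a model with the same Hilbert function. We shall see that for larger tables there is no other. Moreover, this family, extended from graphs to regular matroids, is the only exception to a general rigidity theorem.

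\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline
$x_{12}$&$x_{13}$&$x_{14}$&$x_{23}$&$x_{24}$&$x_{34}$\\ \hline
$0.064$&$0.029$&$0.294$&$0.088$&$-0.025$&$0.068$\\ \hline
\end{tabular}
\caption{Observed asymmetries in Stuart's table.}\label{tab}
\end{table}

The natural setting is that of {\em multiplicity-free} varieties. These are the irreducible subvarieties of $(\PP^1)^n$ on which every maximal set of independent coordinates determines the others rationally. \citet{Bri} proved that they are normal and Cohen--Macaulay, with a Hilbert function that depends only on their matroid. Their ideals are the prime Cartwright--Sturmfels ideals \citep{CDG}. Examples come from unimodular Lawrence ideals \citep{BPS}, from closures of linear spaces \citep{AB}, and from multiview geometry \citep{AST,Li}. They have become a tool for positivity in matroid theory \citep{BF,EFL}. Much is known about their classes \citep{CLZ}, their $K$-polynomials \citep{CCMM} and their singularities \citep{Lar}. The last paper also collects examples. Our question is which varieties have a given class.

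Our main result, Theorem~\ref{thm:main}, says that for a $3$-connected matroid the variety is determined by its tangent space and second fundamental form at one point, except for the parameter $s$ above. Three classifications follow. For a $3$-connected regular matroid, such as that of a $3$-connected graph, there are exactly two varieties up to coordinate changes, one toric and one linear, and the Hilbert scheme is smooth at both. All other regular matroids reduce to this case. Next, a $3$-connected variety whose tangent arrangement does not vary is linear, toric, or a variety of rational interpolation. Finally, a variety all of whose multidegrees equal one is a multiview variety unless its codimension is one or three. This is an analogue of the theorem of del Pezzo and Bertini on varieties of minimal degree.

The closest earlier results that we know are of two kinds. \citet{AST} and \citet{IMU} show, under numerical hypotheses, that generic multiview varieties fill out a component of a Hilbert scheme. This leaves open what the other components contain. For $K_4$, the group configuration theorem, as used by \citet{EH}, produces a one-dimensional group up to finite correspondences. Our method is to regard each variety as a deformation of its tangent space, as ${\rm QS}_t$ is a deformation of ${\rm QS}_1$, and to study this deformation degree by degree. The viewpoint goes back to \citet{Pin} and to the rigidity problems in \citet{GH}. The vanishing that we need comes from the theory of matroid connectivity.

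Section 2 introduces the models and states the main theorem, which is proved in Section 3. Section 4 treats regular matroids and returns to contingency tables. Section 5 gives a criterion for multiview varieties and treats constant tangent arrangements. Section 6 concerns the minimal class.

\section{Multiplicity-Free Models}

We work over $\C$ and follow \citet{Ox} for matroids. Let $E$ be a set of size $n$ and let $X\subset(\PP^1)^E$ be irreducible of dimension $r$. The algebraically independent sets of coordinates $x_e$ form the matroid $M$ of $X$. The variety is {\em multiplicity-free} if $\C(X)=\C(x_B)$ for each basis $B$ of $M$. Two varieties are {\em equivalent} if they differ by an element of ${\rm PGL}_2^E$. We call $M$ {\em $3$-connected} if $n\ge4$ and, for $k=1,2$, there is no partition $E=E_1\sqcup E_2$ with $|E_1|,|E_2|\ge k$ and $\rk E_1+\rk E_2<r+k$. Such a matroid is simple, has no coloops, and satisfies $2\le r\le n-2$.

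Let $L\subset\C^E$ be a linear subspace of dimension $r$. The restrictions $w_e=x_e|_L$ are vectors in $W=L^*$, and they define the matroid $M(L)$. We write $W_S$ for the span of $\{w_e:e\in S\}$, and $L^\perp$ for the space of forms $\ell=\sum\ell_ex_e$ that vanish on $L$. Each circuit $C$ supports a form $\ell_C\in L^\perp$, unique up to scaling. A polynomial is {\em multi-affine} if it has degree at most one in each unknown.

An {\em $L$-model} is an irreducible variety $X\subset(\PP^1)^E$, smooth at the origin with tangent space $L$, that satisfies for each circuit $C$ of $M(L)$ a multi-affine equation
\begin{equation}\label{eq:fC}
f_C(x_e:e\in C)\,=\,\ell_C+\text{terms of higher degree}\,=\,0 .
\end{equation}
The equations for the fundamental circuits of a basis cut out a smooth germ of dimension $r$. Hence the Zariski closure of a germ $v\mapsto v+O(|v|^2)$, $v\in L$, is an $L$-model as soon as it satisfies equations of the form \eqref{eq:fC}.

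\begin{lemma}
An $L$-model is multiplicity-free with matroid $M(L)$. Every multiplicity-free variety becomes an $L$-model when a general point is moved to the origin.
\end{lemma}

\begin{proof}
Independent sets of $M(L)$ are algebraically independent on an $L$-model, and \eqref{eq:fC} expresses each element of a circuit rationally in the others. Conversely, let $C$ be a circuit of a multiplicity-free variety and $e\in C$. Extend $C\setminus e$ to a basis $B$. The element $x_e\in\C(x_B)$ is algebraic over $\C(x_{C\setminus e})$, so it lies in that field. Thus the irreducible relation on $C$ is multi-affine. At a general point its differential is nonzero, and the tangent space has matroid $M$.
\end{proof}

Fix a basis $B$. An $L$-model has a unique local parametrization
\[
\xi(v)=v+\xi_2(v)+\xi_3(v)+\cdots,\qquad v\in L,
\]
where $\xi_d$ is homogeneous of degree $d$ and its coordinates in $B$ are zero. The {\em second fundamental form} is the map $\II:L^\perp\to{\rm Sym}^2W$, $\ell\mapsto\ell\circ\xi_2$. Any parametrization tangent to the identity gives the same $\II$.

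For $F\subset E$ let $L^F$ be the subspace of $L$ on which the coordinates in $F$ vanish. We view it in the coordinates outside the closure of $F$, so its matroid is $M/F$ without its loops. We call $L^F$ a {\em line} or a {\em plane} of $L$ if it has dimension one or two. Let $X^F$ be the component through the origin of $X\cap\{x_F=0\}$. Setting unknowns to zero in \eqref{eq:fC} shows that $X^F$ is an $L^F$-model.

\begin{example}\label{ex:family}\rm
Let $L$ be {\em unimodular}, that is, the row space of a totally unimodular matrix. For $s=h^2\in\C$ let $X_s(L)$ be the Zariski closure of the image of
\[
x_e=\tanh(hv_e)/h=v_e-\tfrac s3v_e^3+\cdots,\qquad v\in L .
\]
Thus $X_0(L)$ is the closure $\overline L$ of $L$. For $s\neq0$, the coordinates $z_e=(1+hx_e)/(1-hx_e)$ identify $X_s(L)$ with the closure of the torus $\exp(L)$, whose ideal is a Lawrence ideal. The coefficients $\ell_e$ of $\ell_C$ can be taken to be $\pm1$, and then
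\[
f_C=\sigma_1+s\,\sigma_3+s^2\sigma_5+\cdots,
\]
where $\sigma_j$ is the $j$th elementary symmetric function of $(\ell_ex_e)_{e\in C}$. So $X_s(L)$ is an $L$-model with $\II=0$. If $L=\{(\theta_i-\theta_j)_{ij}\}$ is the cut space of a graph, this is the model ${\rm QS}_t$ with $h=(1-t)/(1+t)$. Indeed, \citet{KMS} parametrize that model by $x_{ij}=(1+t)(a_i-a_j)/(2+(1-t)(a_i+a_j))$, and for $t\neq1$ we put $1+(1-t)a_i=e^{2h\theta_i}$. \hfill$\diamondsuit$
\end{example}

\begin{theorem}\label{thm:main}
Suppose that $M=M(L)$ is $3$-connected.
\begin{enumerate}
\item[\rm(a)] If $M$ is not regular, then two $L$-models with the same second fundamental form are equal.
\item[\rm(b)] If $M$ is regular, scale the coordinates so that $L$ is unimodular. Then every $L$-model is carried to $X_s(L)$, for some $s\in\C$, by a substitution $x_e\mapsto x_e/(1+a_ex_e)$ that depends only on $\II$. If $\II=0$ then no substitution is needed.
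\end{enumerate}
\end{theorem}

\section{Infinitesimal Deformations}

Let $\Phi_d=\Phi_d(L)$ be the space of linear maps $\phi:L^\perp\to{\rm Sym}^dW$ such that, for every circuit $C$, the value $\phi(\ell_C)$ is the restriction to $L$ of a multi-affine form of degree $d$ in the unknowns $x_e$, $e\in C$. These spaces measure the difference between two models.

\begin{lemma}\label{lem:compare}
Let $X,X'$ be $L$-models and $d\ge2$, and suppose that $\xi_j=\xi'_j$ for $j<d$. Then $\ell\mapsto\ell\circ(\xi_d'-\xi_d)$ lies in $\Phi_d$, and it is zero only if $\xi_d=\xi'_d$. In particular, $\II\in\Phi_2$.
\end{lemma}

\begin{proof}
The difference $g=f'_C-f_C$ is multi-affine and has no terms of degree below two. We have
\[
0=f'_C(\xi')-f_C(\xi)=\ell_C(\xi'_d-\xi_d)+g(\xi')+O(|v|^{d+1}).
\]
A nonzero multi-affine form of degree at least two in $x_C$ is not divisible by $\ell_C$, because $\ell_C$ involves all these unknowns. Hence such a form does not vanish on $L$. It follows that $g$ has no terms of degree below $d$, and that its part $g_d$ of degree $d$ satisfies $\ell_C(\xi'_d-\xi_d)=-g_d|_L$. The second claim holds because a vector of $L$ is determined by its coordinates in $B$. For the last, compare with $\overline L$.
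\end{proof}

For $u\in L$, the directional derivative $\partial_u$ maps $\Phi_d$ to $\Phi_{d-1}$. If $d\geq1$ and $\ell$ is supported in $F$, then $\phi(\ell)$ vanishes on $L^F$, since $\ell$ is a combination of circuit forms in $F$. Every circuit form of $L^F$ is obtained by dropping terms from one of $L$. So restricting the values of $\phi$ to $L^F$ defines an element $\phi^F\in\Phi_d(L^F)$. An element of $\Phi_3$ vanishes on circuits of size two, and is therefore determined by its values on the circuits of the simplification $\si(M)$.

\begin{lemma}\label{lem:planes}
Let $\phi\in\Phi_3$. Then $\phi^F=0$ if $L^F$ is a line, if $L^F$ is a plane containing four lines, or if $L^F$ is a plane and $\phi^F$ vanishes on some circuit of size three.
\end{lemma}

\begin{proof}
In rank one all circuits have size at most two. The second case follows because a binary cubic with four zeros vanishes. In the third case we may assume that there are exactly three lines, and then the simplification has only one circuit.
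\end{proof}

We use four known facts. In the whirl $\mathcal W^3$, the three {\em spokes} are the vertices of a triangle in the plane, and the three {\em rim} elements lie one on each side and are not collinear.

\begin{enumerate}
\item[(M1)] A matroid realizable over $\C$ is regular if and only if it has no $U_{2,4}$-minor. Its realization $L$ is then unique up to scaling the coordinates, and can be chosen unimodular \citep[Chapter 6]{Ox}.
\item[(M2)] Let $N$ be a $3$-connected minor of a $3$-connected matroid $M$, with $\rk M-\rk N\ge k$ and $k\in\{1,2\}$. Then there are $k$ elements $e$ for which $\si(M/e)$ is $3$-connected and has an $N$-minor \citep{Whi}.
\item[(M3)] Let $M$ be $3$-connected with a $U_{2,4}$-minor. Every element lies in a $U_{2,4}$-minor \citep{Bix}. Any three elements lie in a $U_{2,4}$-minor, or form the rim or the spokes of a $\mathcal W^3$-minor \citep{Ox87}.
\item[(M4)] A $3$-connected matroid that is not uniform has one of $M(K_4)$, $\mathcal W^3$, $Q_6$, $P_6$ as a minor. This is due to Walton; see \citet{Ox89}. These four matroids are $3$-connected, non-uniform and of rank three.
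\end{enumerate}

\begin{proposition}\label{prop:nonreg}
If $M(L)$ is $3$-connected and not regular, then $\Phi_d=0$ for all $d\ge3$.
\end{proposition}

\begin{proof}
By differentiation it suffices to treat $d=3$. We use induction on $r$. The case $r=2$ is in Lemma~\ref{lem:planes}. For $r\ge3$ there are distinct elements $a,b$ such that $\si(M/a)$ and $\si(M/b)$ are $3$-connected with a $U_{2,4}$-minor. If $r\ge4$, this is (M2). If $r=3$, let $a$ be the element contracted to get some $U_{2,4}$-minor, and let $b$ be the element contracted to get one that contains $a$.

Let $\phi\in\Phi_3$. By induction, all values of $\phi$ are divisible by $w_aw_b$. Suppose that $\phi(\ell)=w_aw_bz$ with $0\ne z\in W$. If $z$ is parallel to none of the $w_e$, we adjoin it to the configuration as a new vector $w_c$. The enlarged matroid is still $3$-connected. Otherwise we choose $c\in E\setminus\{a,b\}$ so that $z$ is parallel to one of $w_a,w_b,w_c$. In both cases,
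\begin{equation}\label{eq:nonzero}
\phi^F\ne0\quad\text{for every $F\subset E$ that spans none of $a,b,c$.}
\end{equation}
Apply (M3) to $\{a,b,c\}$. The resulting minor $N$ is a spanning restriction of the contraction by some $I\subset E$, and its elements other than $c$ lie in $E$. There are three cases.

If $N=U_{2,4}$, let $F$ consist of $I$ and the fourth element. If $a,b,c$ are the spokes of $N=\mathcal W^3$, let $F$ consist of $I$ and two rim elements. In these two cases $L^F$ is a line and $F$ spans none of $a,b,c$. Hence Lemma~\ref{lem:planes} contradicts \eqref{eq:nonzero}.

Finally, let $a,b,c$ be the rim. Let $T$ be the circuit of $N$ that consists of $a$ and two spokes, and let $g$ be the third spoke. The cubic $\phi^I(\ell_T)$ on $L^I$ is a scalar multiple of $\prod_{e\in T}w_e$. It is also divisible by $w_b$, so it is zero. Put $F=I\cup g$. Then $T$ is a circuit of the plane $L^F$, and Lemma~\ref{lem:planes} gives $\phi^F=0$. This again contradicts \eqref{eq:nonzero}.
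\end{proof}

For regular matroids we need a relative of Castelnuovo's lemma. A linear map $\delta:W\to\wedge^2W$ is called {\em trivial} if $\delta(w)=w\wedge\alpha$ for a fixed $\alpha\in W$.

\begin{lemma}\label{lem:delta}
Let $M(L)$ be $3$-connected, and let $\delta:W\to\wedge^2W$ be linear with $w_e\wedge\delta(w_e)=0$ for all $e$. Then $\delta$ is trivial, or the points $[w_e]$ lie on a rational normal curve in $\PP(W)$. In the latter case $M(L)$ is uniform.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=2$ being clear. For $r=3$, the expression $w\wedge\delta(w)$ is a quadratic form. If it is zero, then $w\wedge\delta(w')$ is alternating and $\delta$ is trivial. Otherwise the points lie on a conic. The conic is smooth, because a $3$-connected matroid of rank three is not covered by two lines.

Let $r\ge4$. Since $\delta(w_e)\in w_e\wedge W$, the map $\delta$ induces a map $\delta_e$ of the same kind on $W/\C w_e$. We claim that the lemma holds if some $\delta_e$ is trivial. After subtracting a trivial map we have $\delta(w)=w_e\wedge Aw$ with $A\in{\rm End}(W)$. The hypothesis says that each $w_f$ with $f\ne e$ lies in
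\[
K_\lambda=\{w\in W:(A-\lambda)w\in\C w_e\}
\]
for some $\lambda=\lambda_f$. These $w_f$ span $W$, so $\delta$ is trivial if all $\lambda_f$ agree. Assume that they do not. Identify $U=\C[A]\,w_e$ with $\C[\zeta]/\langle\chi\rangle$, where $\chi$ is monic and $w_e=1$. Then $K_\lambda\cap U$ is spanned by $(\chi(\zeta)-\chi(\lambda))/(\zeta-\lambda)$. If $U=W$, these vectors trace out a rational normal curve, with $w_e$ at $\lambda=\infty$, and we are done.

If $U\ne W$, choose $w_f\notin U$ and put $S=\{g\ne e:\lambda_g=\lambda_f\}$. Modulo $U$, the space $W_S$ lies in the $\lambda_f$-eigenspace of $A$, and $W_{E\setminus S}$ lies in the sum of the other eigenspaces. So $W_S\cap W_{E\setminus S}$ is contained in $K_{\lambda_f}\cap U$. It has dimension at most one and does not contain $w_f$. As $f$ is not a coloop, $|S|\ge2$. Also $|E\setminus S|\ge2$. This contradicts $3$-connectivity and proves the claim.

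If $M$ is not uniform, then (M4) and (M2) give an element $e$ with $\si(M/e)$ $3$-connected and not uniform. By induction $\delta_e$ is trivial, and the claim applies. If $M$ is uniform, then by the claim and induction we may assume that the projection of the configuration from each of its points lies on a rational normal curve. Take $r$ of the points as coordinate points. Form the matrix whose rows list the reciprocals of the coordinates of the other points. By the Cremona transformation, the configuration lies on a rational normal curve if and only if this matrix has rank at most two. We know that this holds when any one column is deleted. Since $r\ge4$, all $3\times3$ minors vanish.
\end{proof}

We call $\phi$ {\em diagonal} if $\phi(\ell)=\sum_e\ell_ea_ew_e^d$ for some constants $a_e$. The substitution $x_e\mapsto x_e/(1+a_ex_e)$ takes $L$-models to $L$-models, and it subtracts $\sum\ell_ea_ew_e^2$ from $\II(\ell)$. Thus a diagonal second fundamental form can be made zero.

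\begin{lemma}\label{lem:diag}
Let $M(L)$ be $3$-connected, and let $\phi\in\Phi_2$ be such that all $\partial_u\phi$ are diagonal. There are $m_e\in W$ such that $\sum_e\ell_e\,w_e\otimes m_e$ is the symmetric bilinear form of $\phi(\ell)$, for all $\ell\in L^\perp$. Moreover, $\phi$ is diagonal unless the $[w_e]$ lie on a rational normal curve.
\end{lemma}

\begin{proof}
We can write $\frac12\partial_u\phi(\ell)=\sum\ell_em_e(u)w_e$ with $m_e$ linear in $u$. This is the first assertion. By symmetry, $\sum\ell_e\,w_e\wedge m_e=0$ for all $\ell\in L^\perp$. Hence $w_e\mapsto w_e\wedge m_e$ extends to a linear map $\delta$ as in Lemma~\ref{lem:delta}. If $\delta$ is trivial, then $m_e=\alpha+a_ew_e$, and $\phi(\ell)=\sum\ell_ea_ew_e^2$.
\end{proof}

\begin{proposition}\label{prop:reg}
Let $L$ be unimodular with $3$-connected matroid. All elements of $\Phi_1$ and $\Phi_2$ are diagonal, $\Phi_3$ is spanned by $\kappa(\ell)=\sum_e\ell_ew_e^3$, and $\Phi_d=0$ for $d\ge4$.
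\end{proposition}

\begin{proof}
{\em Degree one.} This is the infinitesimal form of the usual proof of unique representability. Define $L$ by forms $\ell^f=x_f-\sum_{b\in B}A_{fb}x_b$, $f\notin B$, with $A$ totally unimodular. For $\phi\in\Phi_1$ we have $\phi(\ell^f)=\sum_b\gamma_{fb}A_{fb}w_b$, where $\gamma$ is a function on the edges of the bipartite support graph of $A$. We must show that $\gamma_{fb}=a_f-a_b$. It suffices that the alternating sum of $\gamma$ vanishes on each chordless cycle. The square submatrix of $A$ on such a cycle has determinant $\pm1\pm1$, hence zero. Let $(u_f)$ and $(v_b)$ be nonzero vectors in its left and right kernels. Extend $(v_b)$ by zeros to $B$, and then to a vector $v\in L$. The form $\ell=\sum u_f\ell^f$ and the vector $v$ have disjoint supports. Therefore $0=\phi(\ell)(v)=\sum\gamma_{fb}u_fA_{fb}v_b$. The numbers $u_fA_{fb}v_b$ are nonzero, and consecutive ones along the cycle add up to zero, as required.

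{\em Degree two.} The matroid is not uniform, since it has no $U_{2,4}$-minor. So Lemma~\ref{lem:diag} applies.

{\em Degree three.} For $\phi\in\Phi_3$ we can now write $\partial_u\phi(\ell)=\sum\ell_e\alpha_e(u)w_e^2$ with $\alpha_e\in W$. The symmetry of second derivatives gives
\[
\sum_e\ell_e\,(\alpha_e\wedge w_e)(u,v)\,w_e=0\qquad\text{for all }u,v\in L .
\]
Taking $\ell=\ell_C$ shows that $\alpha_e\wedge w_e$ is the same for all $e$ in a circuit, and hence for all $e\in E$. This $2$-form is divisible by every $w_e$, and $r\ge3$, so it is zero. It follows that $\phi(\ell)=\sum\ell_e\tau_ew_e^3$ for constants $\tau_e$. Any two elements $e,f$ form the intersection of a circuit $C$ and a cocircuit. The cocircuit supports a vector $v$ with entries $0,\pm1$ that spans a line of $L$. From $\ell_C(v)=0$ and $\phi(\ell_C)(v)=0$ we get $\tau_e=\tau_f$. Thus $\Phi_3\subset\C\kappa$. Lemma~\ref{lem:compare} for $X_0(L)$ and $X_1(L)$ shows that $\kappa\in\Phi_3$. Also $\kappa\neq0$, since all circuits have size at least three.

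{\em Higher degrees.} Let $0\neq\phi\in\Phi_4$. Then $\partial_u\phi=\alpha(u)\kappa$ with $0\ne\alpha\in W$. So each $\phi(\ell)$ is a multiple of $\alpha^4$, and each $\kappa(\ell)$ is a multiple of $\alpha^3$. But $\kappa(\ell)$ vanishes on the lines of $L$, and these span $L$. This forces $\kappa=0$, a contradiction. Hence $\Phi_4=0$, and the higher $\Phi_d$ vanish by differentiation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An irreducible variety is determined by its germ. So (a) follows from Lemma~\ref{lem:compare} and Proposition~\ref{prop:nonreg}. In (b), the form $\II$ is diagonal, and a substitution makes it zero. Comparison with $X_0(L)$ then gives $\ell\circ\xi_3=-\frac s3\kappa(\ell)$ for some $s$. Hence the model agrees with $X_s(L)$ to order three. As $\Phi_d=0$ for $d\geq4$, they agree to all orders.
\end{proof}

\section{Toric and Linear Models}

We first return to contingency tables. Transposing a table replaces $x$ by $-x$.

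\begin{corollary}
Let $G$ be a simple $3$-connected graph, for instance $K_I$ with $I\ge4$, and let $L$ be its cut space. Every multiplicity-free variety with the matroid of $G$ is equivalent to the classical or to the Pearsonian quasisymmetry model. The $L$-models that are invariant under transposition are precisely the models ${\rm QS}_t$ with $t\in\C\setminus\{-1\}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) and Example~\ref{ex:family}. Invariance under $x\mapsto-x$ implies $\II=0$.
\end{proof}

This has a scheme-theoretic refinement. Let $R$ be the $\mathbb Z^E$-graded homogeneous coordinate ring of $(\PP^1)^E$. By \citet{Bri}, a multiplicity-free variety with matroid $M$ has the Hilbert function $d\mapsto\sum_I\prod_{e\in I}d_e$, where $I$ runs over the independent sets; see also \citet[\S2]{EFL}. Let $H_M$ be the multigraded Hilbert scheme \citep{HS} of all ideals in $R$ with this Hilbert function. Its prime ideals are the ideals of the multiplicity-free varieties with matroid $M$.

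\begin{theorem}\label{thm:hilb}
Let $M$ be regular and $3$-connected. The prime ideals in $H_M$ form exactly two orbits under ${\rm PGL}_2^E$. The toric orbit is open, and the linear orbit lies in its closure. Along both orbits, $H_M$ is smooth of dimension $3n-r$.
\end{theorem}

\begin{proof}
Let $L$ be a unimodular realization. By Theorem~\ref{thm:main}, the only orbits are those of $X_0=X_0(L)$ and $X_1=X_1(L)$. A vector field $\sum(\alpha_ez_e^{-1}+\beta_e+\gamma_ez_e)\,z_e\partial/\partial z_e$ is tangent to the torus $\exp(L)$ if and only if $\sum\ell_e(\alpha_ez_e^{-1}+\beta_e+\gamma_ez_e)$ vanishes on it for all $\ell\in L^\perp$. The characters $z_e^{\pm1}$ are distinct and nontrivial, so this means $\alpha=\gamma=0$ and $\beta\in L$. Thus the orbit of $X_1$ has dimension $3n-r$. The stabilizer of $X_0$ is larger, since it contains the translations by $L$ and the dilations. So the orbits differ.

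The ideal $J$ of $X_0$ is generated by the homogenized forms $\ell_C$ \citep{AB}. The limit in $H_M$ of the ideals of $X_s$, as $s\to0$, contains these forms, so it equals $J$. The tangent space at $J$ is ${\rm Hom}_R(J,R/J)_0$. A tangent vector sends the homogenization of $\ell_C$ to an element of the same degree. Dehomogenizing gives a linear map on $L^\perp$ whose value at $\ell_C$ is multi-affine in $x_C$, and this map determines the tangent vector. So the tangent space embeds in $\bigoplus_d\Phi_d$. By Proposition~\ref{prop:reg}, its dimension is at most
\[
(n-r)+(n-1)+n+1=3n-r.
\]
Here $\dim\Phi_1\le n-1$ because equal constants $a_e$ give the zero map. Hence $H_M$ is smooth of dimension $3n-r$ at $J$, and therefore at $X_s$ for small $s$. The theorem follows.
\end{proof}

We next remove the connectivity hypothesis. Let $Y_i\subset(\PP^1)^{E_i\cup z}$, $i=1,2$, be multiplicity-free varieties that share one coordinate $z$, which is not a loop or coloop of either. Their {\em $2$-sum} is the closure in $(\PP^1)^{E_1\cup E_2}$ of the pairs of general points with the same value of $z$. It is irreducible, because both function fields are rational over $\C(z)$. Its matroid is the $2$-sum of the two matroids. It is multiplicity-free, since a basis determines first one side, including $z$, and then the other.

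\begin{theorem}\label{thm:allreg}
The multiplicity-free varieties with regular matroid are, up to equivalence, those obtained by products, $2$-sums and coordinate changes from irreducible multi-affine hypersurfaces and from the varieties $X_0(L)$ and $X_1(L)$ with $L$ unimodular.
\end{theorem}

\begin{proof}
These operations preserve regularity. For the converse we use induction on $n$. If $M$ is disconnected, then $X$ is a product for reasons of dimension. If $M$ is a circuit, then $X$ is a hypersurface. If $M=U_{1,n}$, then $X$ is equivalent to the diagonal, which is linear. The $3$-connected case is Theorem~\ref{thm:main}. Otherwise, consider the Cunningham--Edmonds tree of $M$ \citep[\S8.3]{Ox}. Its nodes are circuits, cocircuits or $3$-connected, and no two circuits are adjacent. An edge $z$ gives $M=M_1\oplus_2M_2$, where we may assume that the adjacent node on the side of $M_1$ is not a circuit. Deleting $z$ leaves that node connected, so $M|E_1=M_1\setminus z$ is connected.

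Let $I$ be a basis of $M/E_1$, and let $I\cup b$ be a basis of $E_2$. Project a general fiber of $x_I$ to the coordinates $E_1\cup b$, and rename $b$ as $z$. This gives a multiplicity-free variety $Y_1$ with matroid $M_1$. It is the graph of a function $z\in\C(x_{E_1})$ on the projection of $X$ to $E_1$.

At a general point of $X$, the spans of $dx_{E_1}$ and of $dx_{E_2}$ meet in a line $\C\omega$. Both $(dx_{E_1},\omega)$ and $(dx_{E_1},dz)$ realize $M_1$. By (M1) they differ by a projective transformation. It fixes each point of the connected spanning configuration $dx_{E_1}$, so it is the identity. Thus $dz\in\C\omega$, and $z$ is algebraic over $\C(x_{E_2})$. That field is algebraically closed in $\C(X)$, so $z\in\C(x_{E_2})$. The graph $Y_2$ of this function has matroid $M_2$.

A basis of $M_2$ that avoids $z$ generates $\C(Y_2)$. Let $J_2\cup z$ be a basis of $M_2$, and choose a basis $J_1\cup z$ of $M_1$. The $r$ functions $z,x_{J_1},x_{J_2}$ generate $\C(X)$. So $\C(z,x_{J_2})$ is algebraically closed in $\C(X)$, and it equals $\C(Y_2)$. Hence $Y_2$ is multiplicity-free. By dimension, $X$ is the $2$-sum of $Y_1$ and $Y_2$, and induction applies to both.
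\end{proof}

In particular, for every graph $G$, this describes all prime ideals that have the same multigraded Hilbert function as the quasisymmetry ideal $\mathcal I_G$ of \citet{KMS}.

\section{Multiview Models}

An $r$-dimensional variety is a {\em multiview variety} if it is the closed image of a map $\PP^r\dashrightarrow(\PP^1)^E$ whose components are linear projections. It is multiplicity-free, because fixing coordinates imposes linear conditions on $\PP^r$. Theorem~\ref{thm:main} turns the recognition of these varieties into linear algebra at a single point.

\begin{proposition}\label{prop:mv}
Let $X$ be an $L$-model whose matroid is $3$-connected and not regular. Suppose that there are $m_e\in W$ with $\II(\ell)=\sum_e\ell_ew_em_e$ for all $\ell\in L^\perp$. Then $X$ is the multiview variety parametrized by $x_e=v_e/(1-m_e(v))$, $v\in L$.
\end{proposition}

\begin{proof}
This parametrization has the same second fundamental form as $X$. By Theorem~\ref{thm:main}(a), it suffices to show that it satisfies equations \eqref{eq:fC}. Fix a circuit $C$ and $c\in C$. For $u\in L^C$ we have
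\[
0=\partial_u\II(\ell_C)=\sum_{e\in C}\ell_em_e(u)w_e,
\]
because $\II\in\Phi_2$. Hence $m_e(u)=m_c(u)$, that is, $m_e-m_c\in W_C$ for all $e\in C$. The $|C|$ functions $w_e-x_e(1-m_e)$ on $L$ therefore lie in the $|C|$-dimensional space $W_C\oplus\C(1-m_c)$. Their determinant is multi-affine in $x_C$. It vanishes at the image of a general $v$, since these functions then all vanish at $v$, while $1-m_c$ does not. Their combination with coefficients $\ell_e$ is $-\ell_C(x)(1-m_c)$ modulo $W_C$, and it vanishes for $x=0$. So the lowest part of the determinant is a nonzero multiple of $\ell_C$.
\end{proof}

We call $X$ {\em isotrivial} if its tangent spaces at general points differ only by scaling the coordinates. Equivalently, the hyperplane arrangements $\{dx_e=0\}$ in these spaces are all isomorphic. This holds if a subgroup of ${\rm PGL}_2^E$ acts on $X$ with a dense orbit, so it holds for linear and toric models. Here is a third source.

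\begin{example}\rm
Fix distinct numbers $\zeta_e$ and integers $a,b\ge0$ with $a+b+1=r\le n$. The {\em interpolation variety} is the closure of the set of vectors $(P(\zeta_e)/Q(\zeta_e))_{e\in E}$ with $\deg P\le a$ and $\deg Q\le b$. Its tangent space at a general point is $\{(S(\zeta_e)/Q(\zeta_e)^2):\deg S<r\}$. So it is an isotrivial multiview variety with uniform matroid. \hfill$\diamondsuit$
\end{example}

\begin{theorem}\label{thm:iso}
An isotrivial multiplicity-free variety with $3$-connected matroid $M$ is equivalent to the closure of a linear space, to a toric variety $X_1(L)$, or to an interpolation variety. In particular, if a $3$-connected matroid has only finitely many realizations up to scaling, then every multiplicity-free variety with that matroid is linear or toric.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(b) we may assume that $M$ is not regular. Move a general point to the origin. The derivative of the Gauss map in the direction $u$ is $\partial_u\II$. The tangent space to the torus orbit of $L$ in the Grassmannian consists of the diagonal maps. So Lemma~\ref{lem:diag} applies to $\II$. If $\II$ is diagonal we make it zero, and then $X=\overline L$ by Theorem~\ref{thm:main}(a).

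Otherwise, after scaling, $L=\{(P(\zeta_e)):\deg P<r\}$ for distinct $\zeta_e\in\C$. Put $\pi(\zeta)=\prod(\zeta-\zeta_e)$. For any polynomial $S$, the sum $\sum_eS(\zeta_e)/\pi'(\zeta_e)$ is the coefficient $[\zeta^{-1}]\,S/\pi$ in the expansion at infinity. Hence $L^\perp$ consists of the forms with $\ell_e=c(\zeta_e)/\pi'(\zeta_e)$, where $\deg c<n-r$. By Lemma~\ref{lem:diag}, the bilinear form of $\II(c)$ is
\[
(P_1,P_2)\,\mapsto\,\sum_ec(\zeta_e)P_1(\zeta_e)\,m_e(P_2)/\pi'(\zeta_e).
\]
Its value for $(c,P_1,P_2)=(\zeta^i,\zeta^j,\zeta^k)$ depends only on $(i+j,k)$ and is symmetric in $j,k$. Since $n-r\ge2$, this value depends only on $i+j+k$. Call it $\beta_{i+j+k}$, and set $g=\pi\sum_i\beta_i\zeta^{-i-1}$. Let $[\,\cdot\,]_+$ denote the polynomial part. As $cP/\pi=O(\zeta^{-2})$, we obtain
\[
\II(c)(P)=[\zeta^{-1}]\,\frac{cP\cdot gP}{\pi}=[\zeta^{-1}]\,\frac{cP\,[gP]_+}{\pi}=\sum_e\ell_e\,P(\zeta_e)\,[gP]_+(\zeta_e).
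\]
By Proposition~\ref{prop:mv}, $X$ is parametrized by $P(\zeta_e)/Q(\zeta_e)$, where $(P,Q)$ runs over the pairs of polynomials for which $\zeta^{1-r}P$ and $Q+gP$ are regular at infinity. These pairs are the global sections of a vector bundle $\mathcal E$ on $\PP^1$ with an exact sequence $0\to\mathcal O\to\mathcal E\to\mathcal O(r-1)\to0$. The bundle is globally generated, so $\mathcal E\cong\mathcal O(a)\oplus\mathcal O(b)$ with $a,b\ge0$ and $a+b=r-1$. Thus $X$ is the closed image of $\PP H^0(\mathcal E)\dashrightarrow\prod_e\PP(\mathcal E_{\zeta_e})$, which is an interpolation variety.

If $M$ has finitely many realizations, then $X$ is isotrivial and $M$ is not uniform. This gives the last assertion.
\end{proof}

\section{Varieties of Minimal Class}

We say that $X$ has {\em minimal class} if all its multidegrees equal one, so that any $r$ coordinates determine the others rationally. This means that $X$ is multiplicity-free with matroid $U_{r,n}$. In codimension one, these varieties are given by the irreducible multi-affine polynomials that involve all the unknowns. In dimension one they are equivalent to the diagonal.

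\begin{theorem}\label{thm:min}
Let $r\ge2$. Every irreducible variety of minimal class whose codimension is two or at least four is a multiview variety. More generally, so is every $r$-dimensional multiplicity-free variety whose matroid is simple and has a restriction $U_{r,r+4}$.
\end{theorem}

A {\em lift} for an $L$-model is a homogeneous quadratic map $q:L\to\C^E$ with $\ell\circ q=\II(\ell)$ for all $\ell\in L^\perp$. It is {\em straight at $e$} if $w_e$ divides $q_e$, and {\em straight} if this holds for all $e$. In view of Proposition~\ref{prop:mv}, our task is to find a straight lift. The existence of one is unaffected by coordinate changes that fix the origin, and a straight lift restricts to one for each $X^F$. We begin with surfaces.

\begin{lemma}\label{lem:surf}
Let $X$ be an $L$-model with $r=2$ and no loops, and suppose that $L$ has $k\ge4$ lines.
\begin{enumerate}
\item[\rm(a)] Two lifts that are straight at the same four non-parallel elements differ by $v\mapsto\alpha(v)v$ for some $\alpha\in W$.
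\item[\rm(b)] If $k\ne5$, then $X$ has a straight lift.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference $\theta$ maps $L$ to $L$ and preserves four lines. So the binary cubic $v\wedge\theta(v)$ is zero.

(b) Parallel coordinates are M\"obius functions of each other, so we may assume $M=U_{2,k}$. Use $(x_1,x_2)$ to identify $X$ birationally with the Segre quadric $\Sigma\subset\PP^3$. By \eqref{eq:fC}, for $j\geq3$ we have $x_j=P_j/Q_j$ with $P_j,Q_j$ multi-affine, $Q_j(0)\ne0$ and $P_j=\alpha_jx_1+\beta_jx_2+\gamma_jx_1x_2$, where $\alpha_j\beta_j\ne0$. So $x_j$ is the projection from a line $\Lambda_j\subset\PP^3$. This line meets $\Sigma$ in at most two points, and none of them has $x_1=0$ or $x_2=0$. The lines $\Lambda_j$ are distinct.

Any two of them meet at a point of $\Sigma$. Otherwise, the general fiber of $(x_i,x_j)$ in $\PP^3$ would be a line that meets $\Sigma$ only outside $\Lambda_i\cup\Lambda_j$, and $(x_i,x_j)$ would have degree two on $\Sigma$. If the lines have no common point, then three of them form a triangle with vertices on $\Sigma$. A further line would contain two of the vertices and so be one of the sides. This gives $k=5$, which we excluded. So all $\Lambda_j$ pass through one point of $\Sigma$. We move it to $(\infty,\infty)$, keeping the origin fixed. Then $P_j$ and $Q_j$ have no term $x_1x_2$. Thus $x_j=w_j/(1-m_j)$, and $q_j=w_jm_j$, $q_1=q_2=0$ is a straight lift.
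\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The matroids in question are $3$-connected and not regular. We show by induction on $r$ that an $L$-model has a straight lift if $M=U_{r,r+2}$, or if $M$ is loopless with a restriction $U_{r,r+4}$. Let $S$ be the ground set of this uniform matroid. The hypothesis passes to $X^I$ for $I\subset S$ with $|I|\le r-2$. The case $r=2$ is Lemma~\ref{lem:surf}(b).

Let $r\ge3$. Fix a basis $B\subset S$, with dual basis $(v_b)_{b\in B}$ of $L$. On a subspace spanned by some of the $v_b$, call a straight lift {\em normalized} if $q_b(v_b)=0$ for each of them. Adding a suitable $\alpha(v)v$ achieves this. Then $q(v_b)$ has zero coordinates in $B$, so it is determined by $\II$. By Lemma~\ref{lem:surf}, each coordinate plane has a unique normalized straight lift. These agree on the axes, so they are the restrictions of a unique quadratic map $q:L\to\C^E$. This map is a lift, since a quadric that vanishes on all coordinate planes is zero.

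By induction each hyperplane $L^b$, $b\in B$, has a normalized straight lift. It agrees with $q$ on the coordinate planes of $L^b$, and hence on $L^b$. Therefore $q_e$ vanishes on $L^e\cap L^b$ for all $e\in E$ and $b\in B$. We must show that $q_e$ vanishes on $L^e$. This is clear if $e$ is equal or parallel to some $b$. Otherwise the spaces $L^e\cap L^b$ are hyperplanes in $L^e$, and it suffices that three of them be distinct. Their intersection is zero, so this holds for $r\ge4$.

For $r=3$ it holds when $e\in S\setminus B$. So $q$ is straight at all elements of $S$. For $f\in S$, the restriction of $q$ to $L^f$ is then a lift for $X^f$ that is straight at four non-parallel elements. By Lemma~\ref{lem:surf} it is straight. Hence every $q_e$ vanishes on $L^e\cap L^f$ for all $f\in S$. If $e$ is parallel to no element of $S$, then at least three of these lines are distinct, since five points in general position in a projective plane are not covered by two lines. So $q$ is straight, and Proposition~\ref{prop:mv} completes the proof.
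\end{proof}

Codimension three is a true exception, in every dimension $r\geq2$.

\begin{example}\rm
Let $N_0,\ldots,N_{r+1}$ be general $2\times2$ matrices of rank one. Let $X\subset(\PP^1)^{r+3}$ be the closure of the set of $(x,y,z)$ such that $N_0+\sum_{i\geq1} x_iN_i$ has rank one, column space $y$ and row space $z$. Fix all but three coordinates at general values. If $x_i,x_j,x_k$ are free, they satisfy three linear equations. If $x_i,x_j$ and one of $y,z$ are free, then $x_i,x_j$ satisfy two. If $x_i,y,z$ are free, then the determinant is linear in $x_i$. In each case the solution is unique, so $X$ has minimal class.

Now fix $x_4,\ldots,x_{r+1}$ at general values. On the Segre quadric with coordinates $y,z$, the functions $x_1,x_2,x_3$ are the projections from the sides of the triangle $N_1N_2N_3$. This is Bol's web, formed by the five conic pencils on the quintic del Pezzo surface. If $X$ were a multiview variety, then so would be this surface. After M\"obius changes of $y$ and $z$, all $x_i$ would be ratios of affine-linear functions of $y,z$, with the common base point $(\infty,\infty)$. But the sides of a triangle have no common point. \hfill$\diamondsuit$
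\end{example}

We have not classified the varieties of minimal class in codimension three. For them, as for any $3$-connected matroid, Theorem~\ref{thm:main} reduces the classification to deciding which elements of $\Phi_2(L)$ occur as second fundamental forms.

\end{document}
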